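\documentclass[reqno,12pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{defi}[prop]{Definition}
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{rem}[prop]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Hereditary failure of stable phase retrieval]{Hereditary failure of stable phase retrieval in Banach lattices}
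\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct an isometric copy of Hilbert space in a complex Banach lattice which does phase retrieval and has no almost disjoint pairs, but none of whose infinite dimensional subspaces does stable phase retrieval. A real version, with no almost disjoint triples, shows that the subspace theorem of Freeman, Oikhberg, Pineau and Taylor fails without order continuity. Both obstructions also occur in $C[0,1]$, where an example can contain neither $c_0$ nor any $\ell_p$.
\end{abstract}

\maketitle

\section{Introduction}

In optics, crystallography and quantum mechanics, an experiment often records only the modulus of a linear transform of the object under study. Phase retrieval is the task of reconstructing the object from these data, up to a unimodular factor. Since the data are noisy, the reconstruction has to be stable. When it is not, the usual remedy is to restrict the class of admissible objects. This paper is about the limits of that remedy.

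The frame theoretic study of the problem goes back to \cite{BCE}. Frames for infinite dimensional spaces never allow stable recovery \cite{AG,CCD}, whereas certain infinite dimensional spaces of functions do \cite{CDFF,CPT}. These facts were placed in a common framework in \cite{FOPT}, where stability is treated as a property of a subspace of a Banach lattice.

Our Banach lattices may be real or complex, and $\T$ denotes the set of unimodular scalars. We refer to \cite{LT,MN} for the general theory. Expressions such as $|\re(f\overline g)|^{1/2}$ are defined by Krivine's functional calculus, which transfers positively homogeneous scalar inequalities to any Banach lattice. In our examples they can be read pointwise, as the ambient lattice will be either a $C(K)$-space or the space $\ell_\infty(\ell_p)$ of bounded sequences in $\ell_p$. For finitely supported sequences, $x<y$ means $\max\supp x<\min\supp y$. A \emph{block subspace} is the linear span of non-zero vectors $y_1<y_2<\cdots$.

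A subspace $E$ of a Banach lattice does \emph{phase retrieval (PR)} if any $f,g\in E$ with $|f|=|g|$ differ by a factor in $\T$. It does \emph{stable phase retrieval (SPR)} if there is a constant $C$ such that
\[
\min_{\lambda\in\T}\|f-\lambda g\|\leq C\,\||f|-|g|\|\qquad(f,g\in E).
\]
We call a closed infinite dimensional subspace \emph{SPR-free} if none of its infinite dimensional subspaces does SPR.

For real scalars, the only obstruction to SPR is the presence of almost disjoint pairs \cite{FOPT}. For complex scalars, Cam\'u\~nez, Garc\'ia-S\'anchez and de Hevia \cite{CGH} showed that the obstruction is the larger class of separated almost perpendicular pairs. In Section \ref{s:lp} we recall what is known about removing these obstructions by passing to a subspace, and we prove our main result, Theorem \ref{t:main}. It shows that \emph{a Hilbert space with no almost disjoint pairs can be SPR-free}. Section \ref{s:CK} gives real and complex examples in $C[0,1]$. In Section \ref{s:pos} we prove two positive results which delimit the phenomenon, and we deduce characterizations of scattered compact spaces and of order continuity.

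\section{SPR-free copies of \texorpdfstring{$\ell_p$}{lp} in Banach lattices}\label{s:lp}

We begin with the relevant notions. The first is taken from \cite{Bil} and the second from \cite{CGH}.

\begin{defi}
Unit vectors $f_1,\dots,f_k$ in a Banach lattice form an \textbf{$\eps$-almost disjoint $k$-tuple} if $\||f_a|\wedge|f_b|\|<\eps$ for $a\neq b$. A subspace is \textbf{$k$-dispersed} if, for some $\eps>0$, it contains no such tuple.

Unit vectors $u,v$ form an \textbf{$\eps$-almost perpendicular pair} if $\||\re(u\overline v)|^{1/2}\|<\eps$. We call the pair \textbf{separated} if $\min_{\lambda\in\T}\|u-\lambda v\|\geq\frac15$.
\end{defi}

\begin{theorem}[{\cite[Theorem 3.4]{FOPT}, \cite[Theorems 2.3 and 2.7, Proposition 2.5]{CGH}}]\label{t:char}
A subspace of a Banach lattice fails SPR if and only if it contains a separated $\eps$-almost perpendicular pair for every $\eps>0$. Every subspace doing SPR is $2$-dispersed, and for real scalars the converse holds.
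\end{theorem}

In the real case the separation is automatic for small $\eps$, because $|u|\leq|u\pm v|+|uv|^{1/2}$.

A closed subspace is \emph{dispersed} if it contains no normalized sequence $(f_n)$ with $\|f_n-d_n\|\to0$ for some disjoint sequence $(d_n)$. Clearly, closed $k$-dispersed subspaces are dispersed. Freeman, Oikhberg, Pineau and Taylor strengthened the Kadec--Pe{\l}czy\'nski dichotomy as follows \cite[Theorem 5.1]{FOPT}: \emph{every infinite dimensional dispersed subspace of a real order continuous Banach lattice has an infinite dimensional subspace doing SPR}. This is the closest result to ours. Later work has determined which complex $C(K)$-spaces have infinite dimensional SPR subspaces \cite{GHT} and has analyzed spans of independent random variables \cite{ADRT}. Those results concern particular constructions rather than the subspaces of an arbitrary given space.

The subspace theorem and Theorem \ref{t:char} suggest two questions. Does a complex subspace with no almost disjoint pairs always contain an infinite dimensional SPR subspace? Does a real subspace with no almost disjoint triples? In each case the hypothesis is the strongest dispersion condition that does not already imply SPR. We will answer both questions in the negative.

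The construction starts from the distortion of Hilbert space. A subset of the unit sphere of $\ell_p$ is \emph{asymptotic} if it is at distance zero from every infinite dimensional subspace or, equivalently, from every block subspace. For $x,y\in\ell_2$, write $[x,y]=\sum_s|x(s)y(s)|$.

\begin{theorem}[Odell--Schlumprecht \cite{OS}]\label{t:OS}
For every positive sequence $\delta_j\downarrow0$ there are asymptotic subsets $C_j$ of the unit sphere of real $\ell_2$ such that $[x,y]\leq\delta_{\min(j,l)}$ whenever $x\in C_j$, $y\in C_l$ and $j\neq l$.
\end{theorem}

The estimate with absolute values is the one obtained in \cite{OS} in the proof that $\ell_2$ is arbitrarily distortable. Any prescribed rate $(\delta_j)$ is reached by passing to a subsequence.

We first upgrade these sets by means of the coding of Maurey and Rosenthal \cite{MR}, in the form used by Gowers and Maurey \cite{GM}. The new sets carry information about phases.

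\begin{lem}\label{l:sets}
Let $N_1\leq N_2\leq\cdots$ be positive integers tending to infinity. In real or complex $\ell_2$ there are sets $A_n$ of finitely supported unit vectors, with supports in $(n,\infty)$, such that:
\begin{enumerate}[(a)]
\item For every $M$, the elements of $A_n$ supported in $(M,\infty)$ form an asymptotic set.
\item If $u,v\in A_n$, then $\sum_{s:\,u(s)\neq v(s)}|u(s)v(s)|\leq 2/N_n$.
\item If $n<m$ and $u\in A_n$, there is $G\subseteq\N$ such that $\|u\one_G\|^2\leq1/N_n$ and $[u\one_{G^c},v]\leq1/N_m$ for all $v\in A_m$.
\end{enumerate}
\end{lem}

\begin{proof}
Apply Theorem \ref{t:OS} with $\delta_j=N_j^{-2}/3$. Let $Q$ be the countable set of normalizations of non-zero finitely supported vectors whose coordinates have rational real and imaginary parts. Put
\[
C_j'=\{w\in Q:\||w|-|c|\|<\delta_j\text{ for some }c\in C_j\}.
\]
Then $[w,w']\leq N_{\min(j,l)}^{-2}$ for $w\in C'_j$, $w'\in C_l'$ and $j\neq l$. Given a block sequence $(y_r)$, the real span of the vectors $|y_r|$ contains a unit vector $\sum a_r|y_r|$ within $\delta_j/2$ of $C_j$. The vector $\sum a_ry_r$ has the same modulus. Hence every block subspace contains a unit vector which is a limit of elements of $C_j'$ with the same support.

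Choose an injection $\sigma$ from the set of tuples $(n;w_1,\dots,w_r)$, with $r\geq0$ and $w_1<\dots<w_r$ in $Q$, into $\N$. We require its value to be at least $n$ and, if $r\geq1$, at least $\max\supp w_r$. Let $A_n$ consist of the vectors
\[
u=N_n^{-1/2}(w_1+\dots+w_{N_n}),\qquad w_r\in C'_{\sigma(n;w_1,\dots,w_{r-1})},
\]
where $w_1<\dots<w_{N_n}$ are supported in $(n,\infty)$. We call $\sigma(n;w_1,\dots,w_{r-1})$ the code of $w_r$. Choosing the $w_r$ one at a time gives (a).

For (b), let $u\neq v$ have blocks $(w_r)$ and $(w_r')$, and let $r_0$ be the first index where these differ. The vectors $u,v$ agree on the supports of the earlier blocks. For $r,r'\geq r_0$, the codes of $w_r$ and $w'_{r'}$ are at least $n$, and they are distinct unless $r=r'=r_0$. So the sum in (b) is at most $N_n^{-1}(1+N_n^2N_n^{-2})$.

For (c), let $G$ be the support of the first block of $u$ which is not supported in $[1,m]$, or $G=\varnothing$ if there is none. The earlier blocks are disjoint from every $v\in A_m$. The codes of the later blocks and the codes of the blocks of $v$ are all distinct and at least $m$. Thus $[u\one_{G^c},v]\leq(N_nN_m)^{1/2}N_m^{-2}\leq1/N_m$.
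\end{proof}

The next lemma says that, from the point of view of a fixed probability measure, all the vectors of $A_n$ live on one set and share one phase function. Moreover, these sets are almost disjoint.

\begin{lem}\label{l:greedy}
Let $1>\eps_n\downarrow0$, put $\eta_n=\eps_n/3$, and let $A_n$ be given by Lemma \ref{l:sets} with $N_n=\lceil2\eta_n^{-7}\rceil$. Let $\mu$ be a probability measure on $\N$ and $x(s)=\mu(\{s\})^{1/2}$. There are sets $B_n\subseteq\N$ and functions $\theta_n:B_n\to\T$ such that:
\begin{enumerate}[(a)]
\item If $u\in A_n$ and $B_n(u)=\{s\in B_n:u(s)=\theta_n(s)|u(s)|\}$, then $\sum_{s\notin B_n(u)}|u(s)|x(s)\leq\eps_n$.
\item $\mu(B_n\cap B_m)\leq\eps_n$ for $n<m$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix $n$ and write $\eta=\eta_n$. We choose disjoint sets $D_1,D_2,\dots$ recursively. Let $R$ be the complement of $D_1\cup\dots\cup D_{r-1}$. If some $u_r\in A_n$ satisfies $[u_r,x\one_R]>2\eta$, put
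\[
D_r=\{s\in R:|u_r(s)|\geq\eta x(s)>0\}.
\]
Otherwise stop. Since $[u_r,x\one_{R\setminus D_r}]\leq\eta$, the Cauchy--Schwarz inequality gives $\mu(D_r)>\eta^2$. So there are at most $\eta^{-2}$ sets $D_r$. Let $B_n$ be their union, and let $\theta_n=u_r/|u_r|$ on $D_r$.

Let $u\in A_n$. The complement of $B_n$ contributes at most $2\eta$ to the sum in (a). On $D_r\setminus B_n(u)$ we have $u(s)\neq u_r(s)$ and $x(s)\leq|u_r(s)|/\eta$. By Lemma \ref{l:sets}(b), these sets together contribute at most $2\eta^{-3}/N_n\leq\eta$. This proves (a).

Now let $m>n$, and let $D'_l$, $u_l'$ be the sets and vectors chosen for $m$. Let $G_r$ be the set given by Lemma \ref{l:sets}(c) for $u_r$. Then
\[
\mu(D_r\cap G_r)\leq\frac1{\eta_n^2N_n},\qquad \mu\bigl((D_r\setminus G_r)\cap D_l'\bigr)\leq\frac{[u_r\one_{G_r^c},u_l']}{\eta_n\eta_m}\leq\frac1{\eta_m^2N_m}.
\]
Summing over $r$ and $l$ gives $\mu(B_n\cap B_m)\leq\eta_n^{-4}/N_n+\eta_m^{-6}/N_m\leq\eps_n$.
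\end{proof}

The bound in (b) is not summable in $m$, so it does not allow us to disjointify the sets $B_n$ by discarding a set of small measure. The key observation is that this can be done for their squares.

\begin{prop}\label{p:labels}
Let $k\in\N$ and $0<\gamma<1$. There are $\eps_n\downarrow0$ and sets $A_n$ as in Lemma \ref{l:sets} with the following property. For every probability measure $\mu$ on $\N$, with $x(s)=\mu(\{s\})^{1/2}$, there exist a symmetric set $Z\subseteq\N^2$ with $(\mu\otimes\mu)(Z)\leq\gamma$ and functions $L:\N\to\N\cup\{0\}$ and $\theta:\N\to\T$ such that
\begin{equation}\label{e:regular}
\sum_{(s,t)\notin Z\cup\mathcal R(u,v)}|u(s)|x(s)\,|v(t)|x(t)\leq\eps_n+\eps_m
\end{equation}
whenever $u\in A_n$, $v\in A_m$ and $|n-m|<k$. Here
\[
\mathcal R(u,v)=\{(s,t):L(s)=n,\ L(t)=m,\ u(s)=\theta(s)|u(s)|,\ v(t)=\theta(t)|v(t)|\}.
\]
\end{prop}

\begin{proof}
Choose an integer $R$ with $192k/\sqrt R\leq\gamma/2$, and apply Lemma \ref{l:greedy} with $\eps_n=\gamma/(4R^2n^2)$. Write $b_n=\mu(B_n)$.

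Among any $2r$ distinct indices, the $r$ largest exceed $r$. The corresponding sets $B_n$ have pairwise intersections of measure at most $r^{-2}$, so their measures add up to at most $2$. Hence one of them has measure at most $2/r$. It follows that the decreasing rearrangement of $(b_n)$ satisfies $b_r^*\leq6/r$. If $H$ is a set of $R$ indices with the largest values of $b_n$, then
\[
\sum_nb_n^2\leq64,\qquad\sum_{n\notin H}b_n^2\leq\frac{36}R.
\]
Let $O$ be the union of the sets $B_n\cap B_m$ over distinct $n,m\in H$, and put
\[
Z=(O\times\N)\cup(\N\times O)\cup\bigcup\bigl\{B_n\times B_m:|n-m|<k,\ \{n,m\}\not\subseteq H\bigr\}.
\]
By Cauchy--Schwarz, $(\mu\otimes\mu)(Z)\leq R^2\eps_1+2\cdot2k\cdot8\cdot6/\sqrt R\leq\gamma$.

For $n\in H$, set $L=n$ and $\theta=\theta_n$ on $B_n\setminus O$. Elsewhere set $L=0$ and $\theta=1$. If $|n-m|<k$ and $(s,t)\in(B_n(u)\times B_m(v))\setminus Z$, then $n,m\in H$ and $s,t\notin O$, so $(s,t)\in\mathcal R(u,v)$. Thus every pair occurring in \eqref{e:regular} has $s\notin B_n(u)$ or $t\notin B_m(v)$. Since $[u,x],[v,x]\leq1$, Lemma \ref{l:greedy}(a) finishes the proof.
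\end{proof}

We can now prove the main result.

\begin{theorem}[SPR-free copies of $\ell_p$]\label{t:main}
Let $1\leq p<\infty$ and $k\in\N$. The real or complex Banach lattice $\ell_\infty(\ell_p)$ has a subspace $E$ isometric to $\ell_p$ such that:
\begin{enumerate}
\item $E$ does PR and is $(k+1)$-dispersed.
\item For every $\eps>0$, every infinite dimensional subspace of $E$ contains an $\eps$-almost disjoint $k$-tuple.
\item In the complex case, for every $\eps>0$, every infinite dimensional subspace of $E$ contains a separated $\eps$-almost perpendicular pair.
\end{enumerate}
In particular, complex $\ell_p$ has an isometric copy which is $2$-dispersed and SPR-free, and real $\ell_p$ has one which is $3$-dispersed and SPR-free.
\end{theorem}

\begin{proof}
Put $\beta=\frac1{4k(k+1)}$ and apply Proposition \ref{p:labels} with $\gamma=\beta^2/2$. For $h\in\ell_p$, let $\tilde h=\sgn(h)|h|^{p/2}\in\ell_2$. This Mazur map is a uniform homeomorphism between the unit spheres. It preserves supports and phases, and it carries spheres of block subspaces onto spheres of block subspaces. So, by Lemma \ref{l:sets}(a), the unit vectors $u\in\ell_p$ which are supported in $(M,\infty)$ and satisfy $\tilde u\in A_n$ form an asymptotic set, for all $n$ and $M$.

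\medskip\noindent\emph{The embedding.} Let $\kappa\in[\frac12,1]$ be the reciprocal of the norm of the map $(a,b)\mapsto(a+b,a-b)$ on $\ell_p^2$. Suppose we are given a probability measure $\mu$ on $\N$, a function $\theta:\N\to\T$, and a symmetric set $\Gamma\subseteq\N^2$ which misses the diagonal. Write $x(s)=\mu(\{s\})^{1/2}$ and $y(s)=\mu(\{s\})^{1/p}$. The formula
\[
Uh(s,t)=\overline{\theta(s)}\,h(s)\,y(t)
\]
defines an isometry $U:\ell_p\to\ell_p(\N^2)$. Define $T=T_{\mu,\theta,\Gamma}$ by $Th=Uh$ outside $\Gamma$, and by
\[
Th(s,t)=\kappa\bigl(Uh(s,t)+Uh(t,s)\bigr),\qquad Th(t,s)=\kappa\bigl(Uh(s,t)-Uh(t,s)\bigr)
\]
for $(s,t)\in\Gamma$ with $s<t$. Then $\|T\|\leq1$. Consider the following countable family of contractions.
\begin{enumerate}[(i)]
\item The identity of $\ell_p$.
\item The operator $T_{\mu,\theta,\Gamma}$ with $\mu(\{s\})=2^{-s}$, $\Gamma=\{(s,t):s\neq t\}$ and $\theta\equiv1$. In the complex case we also include the one with $\theta(s)=e^{is}$.
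\item For each $(k+1)$-tuple $f_0,\dots,f_k$ from a fixed countable dense subset of the sphere of $\ell_p$, the operator $T_{\mu,\theta,\Gamma}$ with
\[
\mu(\{s\})=\frac1{k+1}\sum_{a=0}^k|f_a(s)|^p,\qquad\Gamma=\{(s,t)\notin Z:s\neq t,\ L(s)\equiv L(t)\bmod k\},
\]
where $Z$, $L$ and $\theta$ are given by Proposition \ref{p:labels} for this $\mu$.
\end{enumerate}
After identifying $\ell_p(\N^2)$ with $\ell_p$, these operators are the coordinates of a linear isometry $J:\ell_p\to\ell_\infty(\ell_p)$. Let $E=J(\ell_p)$.

\medskip\noindent\emph{Proof of (1).} The moduli of the coordinates (i) and (ii) of $Jh$ determine $|h|$ and the numbers $\re(h(s)\overline{h(t)})$. In the complex case they also determine $\re(e^{i(t-s)}h(s)\overline{h(t)})$, and $e^{i(t-s)}$ is not real for $s\neq t$. So they determine all the products $h(s)\overline{h(t)}$, and $E$ does PR.

To see that $E$ is $(k+1)$-dispersed, it suffices by continuity to bound $\max_{a\neq b}\||Jf_a|\wedge|Jf_b|\|$ from below, uniformly over the tuples in (iii). Fix such a tuple, with its measure $\mu$ and operator $T$. Let $W$ be the set of $s$ for which at least two of the numbers $|f_a(s)|$ exceed $y(s)/2$. Then
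\[
\mu(W)\leq2^p\sum_{a<b}\||f_a|\wedge|f_b|\|^p.
\]
If $\mu(W)\geq\frac1{4(k+1)}$, the identity coordinate gives the required bound. Assume the contrary, and put
\[
P_a=\{s:y(s)>0\text{ and }|f_b(s)|\leq y(s)/2\text{ for all }b\neq a\}.
\]
Since $\max_a|f_a|\geq y$, we have $|f_a|\geq y$ on $P_a$, and the sets $W,P_0,\dots,P_k$ partition the support of $\mu$. Hence
\[
1=\|f_a\|^p\leq(k+1)\mu(P_a)+(k+1)\mu(W)+2^{-p},
\]
which gives $\mu(P_a)\geq\frac1{4(k+1)}$. So $P_a$ has a subset $P_a'$ of measure at least $\beta$ on which $L$ is constant modulo $k$. Two of these $k+1$ subsets, say $P'_a$ and $P_b'$, have the same residue. The set $(P_a'\times P_b')\setminus Z$ is then contained in $\Gamma$ and has measure at least $\beta^2-\gamma=\gamma$. At each of its points,
\[
|Uf_a(s,t)|,\ |Uf_b(t,s)|\geq y(s)y(t),\qquad |Uf_a(t,s)|,\ |Uf_b(s,t)|\leq\tfrac12y(s)y(t).
\]
Thus both $|Tf_a(s,t)|$ and $|Tf_b(s,t)|$ are at least $y(s)y(t)/4$, and $\||Tf_a|\wedge|Tf_b|\|\geq\gamma^{1/p}/4$.

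\medskip\noindent\emph{Proof of (2).} Let $u,v\in\ell_p$ be disjoint unit vectors and $T=T_{\mu,\theta,\Gamma}$. The function $Tu\,\overline{Tv}$ vanishes outside $\Gamma$. At $(s,t)\in\Gamma$ it equals $\pm\kappa^2(z(s,t)+z(t,s))$, where
\[
z(s,t)=\overline{\theta(s)}u(s)\cdot\theta(t)\overline{v(t)}\cdot y(s)y(t),
\]
and at most one of $z(s,t)$, $z(t,s)$ is non-zero. Therefore
\begin{align}
\bigl\||Tu\,\overline{Tv}|^{1/2}\bigr\|^p&\leq2\sum_{(s,t)\in\Gamma}|\tilde u(s)|x(s)\,|\tilde v(t)|x(t),\label{e:prod}\\
\bigl\||\im(Tu\,\overline{Tv})|^{1/2}\bigr\|^p&\leq2\sum_{(s,t)\in\Gamma,\ \im z(s,t)\neq0}|\tilde u(s)|x(s)\,|\tilde v(t)|x(t).\label{e:imag}
\end{align}
Suppose that $u$ is supported in $(n,\infty)$. For the operators in (ii), both right-hand sides are at most $2\cdot2^{-n/2}$, by Cauchy--Schwarz. For the identity, both left-hand sides vanish. Put $\rho_n=(4\eps_n+2\cdot2^{-n/2})^{1/p}$, so that $\rho_n\to0$.

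Let $Y\subseteq\ell_p$ be an infinite dimensional subspace and $n\in\N$. Choose unit vectors $u_1<\dots<u_k$, as close to $Y$ as we wish, with $\tilde u_a\in A_{n+a}$. Let $a\neq b$ and let $T$ be as in (iii). Since $n+a\not\equiv n+b\bmod k$, the set $\Gamma$ misses $\mathcal R(\tilde u_a,\tilde u_b)$. It also misses $Z$. By \eqref{e:regular} and \eqref{e:prod},
\[
\||Ju_a|\wedge|Ju_b|\|\leq\bigl\||Ju_a\,\overline{Ju_b}|^{1/2}\bigr\|\leq\rho_n.
\]
Taking $n$ large and moving the vectors $u_a$ into the sphere of $Y$ proves (2).

\medskip\noindent\emph{Proof of (3).} Choose unit vectors $u<v$, as close to $Y$ as we wish, with both $\tilde u$ and $\tilde v$ in $A_n$. For $T$ as in (iii), we have $z(s,t)\geq0$ on $\mathcal R(\tilde u,\tilde v)$. So \eqref{e:regular} and \eqref{e:imag} give
\[
\bigl\||\re(Ju\,\overline{iJv})|^{1/2}\bigr\|=\bigl\||\im(Ju\,\overline{Jv})|^{1/2}\bigr\|\leq\rho_n,
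\]
while $\|Ju-\lambda iJv\|=2^{1/p}$ for every $\lambda\in\T$. The map $(f,g)\mapsto|\re(f\overline g)|^{1/2}$ is uniformly continuous on pairs of unit vectors, because $\||f|^{1/2}|g|^{1/2}\|\leq\|f\|^{1/2}\|g\|^{1/2}$. We may therefore move $u$ and $v$ into the sphere of $Y$, which proves (3).

The last assertion follows from Theorem \ref{t:char}, with $k=1$ in the complex case and $k=2$ in the real case.
\end{proof}

For $p=2$ we have $\kappa=1/\sqrt2$, so every coordinate of $J$ is an isometry, that is, the analysis operator of a Parseval frame. We have thus obtained a sequence of Parseval frames for complex Hilbert space with the following properties. Together they determine every vector up to phase. The coefficients of any two unit vectors overlap by a fixed amount in one of the frames. Yet there is no infinite dimensional subspace on which recovery is stable, even when the error is controlled in all the frames at once.

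\section{SPR-free subspaces of \texorpdfstring{$C[0,1]$}{C[0,1]}}\label{s:CK}

We will see in Section \ref{s:pos} that Theorem \ref{t:main} has no analogue for copies of $\ell_p$ in $C(K)$. Nevertheless, both questions have negative answers in $C[0,1]$ as well. It is enough to find examples in $C(K)$ with $K$ compact, metrizable, connected and locally connected. Indeed, by the Hahn--Mazurkiewicz theorem such a $K$ is a continuous image of $[0,1]$, so $C(K)$ is lattice isometric to a sublattice of $C[0,1]$.

The real example is a variant of the mixed Tsirelson spaces of \cite{Sch,AD}. The $\ell_1$-averages and rapidly increasing sequences used below come from \cite{Sch,GM}. What is particular to our construction is that certain pairs of weights may not be visible in the same functional.

Let $m_1=64$, $m_{j+1}=m_j^2$, $n_0=2$ and $n_j=m_j^2\,n_{j-1}^{m_j}$. Call $j\in\N$ \emph{free} if $3$ divides $j$, and \emph{restricted} otherwise. For $l\geq0$, the numbers $3l+1$ and $3l+2$ are \emph{opposite}. A set of integers is \emph{consistent} if it contains no two opposite numbers. A \emph{window} is an interval of integers of the form $[3a,3b)$. Note that opposite numbers belong to the same windows.

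We define \emph{trees} recursively. Each tree $x$ determines a non-negative vector of $c_{00}$, also denoted by $x$, and a finite set $V(x)$. Every unit vector $e_s$ is a tree, called a leaf, with $V(e_s)=\varnothing$. If $x_1<\dots<x_d$ are trees, $1\leq d\leq n_j$ and $j\leq\min\supp x_1$, then
\[
x=\frac1{m_j}(x_1+\dots+x_d)
\]
is a tree of \emph{type} $j$, with children $x_1,\dots,x_d$, provided that the following conditions hold.
\begin{itemize}
\item[(T1)] The set $V(x)$ is consistent. It is defined as $\bigcup_rV(x_r)\cap(j,\infty)$, with $j$ added if $j$ is restricted.
\item[(T2)] If $j$ is restricted, then each $x_r$ has a free type greater than $j$, and the windows $I(x_r)$ are pairwise disjoint. Here $I(y)$ is the smallest window containing the type and the support of $y$.
\end{itemize}
A node of a tree is \emph{visible} if its type is greater than the types of all its proper ancestors. Thus $V(x)$ is the set of restricted types of visible nodes, and $V(y)\subseteq I(y)$. If we keep only the leaves in a non-empty set $A\subseteq\supp x$ and discard the nodes that become empty, we obtain a tree $x|_A$ with $V(x|_A)\subseteq V(x)$.

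Let $E$ be the completion of real $c_{00}$ under the norm $\|h\|=\sup\{\la x,|h|\ra:x\text{ is a tree}\}$. The unit vectors form a normalized $1$-unconditional basis of $E$. Let $K$ be the closure in $[-1,1]^\N$ of
\[
K_0=\bigl\{\vp:|\vp|\leq\tfrac12(x+x')\text{ for some trees }x,x'\text{ with }V(x)\cup V(x')\text{ consistent}\bigr\}.
\]
Evaluation embeds $E$ isometrically into $C(K)$. The set $K$ is solid. So any $\vp,\psi\in K$ are joined in $K$ by the two segments through the coordinatewise median of $\vp,\psi,0$, and this path stays coordinatewise between $\vp$ and $\psi$. Hence $K$ is connected and locally connected.

\begin{lem}\label{l:class}
For every $f\in c_{00}$ with $\|f\|=1$ there is a tree $x$, with $\supp x\subseteq\supp f$, such that the measure $\nu(\{s\})=x(s)|f(s)|$ has mass at least $\frac14$ and one of the following holds. Either $V(x)=\varnothing$ (class $0$), or for some $c\in\{1,2\}$ (class $c$) one can assign to each $s\in\supp x$ an integer $\tau(s)\leq s$ with $\tau(s)\equiv c\bmod3$ and a window $I_s\ni s$ so that:
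\begin{enumerate}[(a)]
\item $V(x|_A)\subseteq\bigcup_{s\in A}(\{\tau(s)\}\cup I_s)$ for every non-empty $A\subseteq\supp x$.
\item $\nu\{s:t\in I_s\}\leq\frac1{64}$ for every integer $t$.
\end{enumerate}
\end{lem}

\begin{proof}
Take a tree $x$ supported in $\supp f$ with $\la x,|f|\ra\geq\frac34$. If the leaf $e_s$ has an ancestor of restricted type, let $z_s$ be the one nearest to the root. Let $\tau(s)$ be its type, let $y_s$ be its child containing $e_s$, and put $I_s=I(y_s)$. Any other visible restricted ancestor of $e_s$ lies inside $y_s$, so its type belongs to $I_s$.

Fix $t$ and keep only the leaves with $t\in I_s$, assuming there are some. By (T2), each remaining node $z_s$ has a single child. Replace it by this child. The ancestors of $z_s$ have free type and the sets $V$ can only shrink, so the result is a tree $x'$. On the remaining leaves $x'\geq64x$. Hence $64\,\nu\{s:t\in I_s\}\leq\la x',|f|\ra\leq1$.

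Finally, divide the leaves of $x$ into those with no restricted ancestor, those with $\tau(s)\equiv1$ and those with $\tau(s)\equiv2$. Restrict $x$ to a part of mass at least $\frac14$.
\end{proof}

\begin{lem}\label{l:three}
$E$ is a $3$-dispersed subspace of $C(K)$.
\end{lem}

\begin{proof}
Let $\alpha=\frac1{64}$. We claim that among any three unit vectors of $c_{00}$ there are two, $f$ and $g$, admitting trees $x,x'$ such that $V(x)\cup V(x')$ is consistent and $\la x,|f|\ra,\la x',|g|\ra\geq\alpha/2$.

This is clear if one of the vectors has class $0$. Otherwise two of them, $f$ and $g$, have the same class $c$. Let $x,\nu,\tau,I_s$ and $x',\nu',\tau',I'_s$ be given by Lemma \ref{l:class}. Say that a window $W$ \emph{serves} $f$ if $\nu\{s:I_s\subseteq W\}\geq\alpha$, and similarly for $g$.

We first find six disjoint windows $[t_r,t_{r+1})$, starting from $t_0=0$, of which three serve $f$ and three serve $g$. Call a vector active while it has been assigned fewer than three windows. Let $t_{r+1}$ be the least multiple of $3$ for which $[t_r,t_{r+1})$ serves an active vector, and assign the window to such a vector. A window beginning in $[t_r,t_{r+1})$ either is contained in $[t_r,t_{r+1}-3)$ or contains $t_{r+1}-3$. By minimality and Lemma \ref{l:class}(b), for each active vector the leaves whose windows begin in $[t_r,t_{r+1})$ have mass at most $2\alpha$. Since $\frac14-10\alpha\geq\alpha$, all six steps can be carried out.

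For each window $W$ assigned to $f$, at most one window $W'$ assigned to $g$ satisfies $\nu\{s:I_s\subseteq W,\ \tau(s)\notin W'\}<\alpha/2$. The same holds with the roles reversed. This excludes at most six of the nine pairs $(W,W')$. For a remaining pair, restrict $x$ to $\{s:I_s\subseteq W,\ \tau(s)\notin W'\}$ and $x'$ to $\{s:I'_s\subseteq W',\ \tau'(s)\notin W\}$. Both sets have mass at least $\alpha/2$. Now $V(x)$ misses $W'$, $V(x')$ misses $W$, and all elements of $V(x)\cup V(x')$ outside $W\cup W'$ are congruent to $c$. So the union is consistent, and the claim follows.

Put $\vp=\frac12\sgn(f)x$ and $\psi=\frac12\sgn(g)x'$. Then $\vp,\psi,\vp+\psi\in K$ and $\la\vp,f\ra,\la\psi,g\ra\geq\alpha/4$. If $|\la\vp,g\ra|$ and $|\la\psi,f\ra|$ are both less than $\alpha/8$, then $f$ and $g$ both exceed $\alpha/8$ at $\vp+\psi$. In all cases $\||f|\wedge|g|\|_{C(K)}\geq\alpha/8$.
\end{proof}

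The next two lemmas give lower and upper estimates for sums of blocks.

\begin{lem}\label{l:lower}
Let $(y_r)$ be a normalized block sequence in $E$ and $N\in\N$. There are a set $F$ of $N$ indices and trees $x_r$, $r\in F$, such that $\supp x_r\subseteq\supp y_r$, $\la x_r,|y_r|\ra\geq\frac18$, and $\bigcup_{r\in F}V(x_r)$ is consistent.
\end{lem}

\begin{proof}
Take $x_r,\nu_r,\tau_r$ from Lemma \ref{l:class}, and let $R_r$ be the smallest window containing $\supp y_r$. After passing to a subsequence, the $R_r$ are disjoint and all the $y_r$ have the same class $c$. We may assume $c\neq0$.

For each $r'$ there are fewer than $16N$ indices $r$ with $\nu_{r'}\{\tau_{r'}\in R_r\}>\frac1{16N}$. By Ramsey's theorem there is a set $F$ of size $N$ containing no such pair $r<r'$. For $r'\in F$, delete from $x_{r'}$ the leaves with $\tau_{r'}(s)\in R_r$ for some $r<r'$ in $F$. Delete also those with $I_s\not\subseteq R_{r'}$; their windows contain one of the two integers adjacent to $R_{r'}$. The remaining mass is at least $\frac14-\frac1{16}-\frac2{64}\geq\frac18$.

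Suppose that $j\in V(x_r)$ and $j'\in V(x_{r'})$ are opposite, with $r<r'$ in $F$. Then $j\leq\max R_r$, so $j'\leq\max R_r$ and $j'\notin R_{r'}$. Thus $j'=\tau_{r'}(s)$ for a remaining leaf, and $j'\equiv c$. Hence $j\not\equiv c$, which forces $j\in R_r$ and then $j'\in R_r$. But such leaves have been deleted.
\end{proof}

Call $w\in c_{00}$ \emph{$(C,q)$-flat} if $\|w\|\leq C$ and $\la x,|w|\ra\leq C/m_l$ for every tree $x$ of type $l<q$. A sequence $w_1<w_2<\cdots$ is \emph{$C$-rapidly increasing} if there are $q_1<q_2<\cdots$ such that $w_r$ is $(C,q_r)$-flat and $m_{q_r}\geq\|w_1+\dots+w_{r-1}\|_{\ell_1}$. This property passes to subsequences.

\begin{lem}\label{l:upper}
Let $C\geq1$, let $w_1,\dots,w_{n_j}$ be $C$-rapidly increasing, and put $u=\frac{m_j}{n_j}\sum_rw_r$. Then $u$ is $(5C,j)$-flat, and $\la x,|u|\ra\leq4C/m_j$ for every tree $x$ with no visible node of type $j$.
\end{lem}

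\begin{proof}
For a tree $z$ of type $l$ and a set $A$ of indices, we have
\begin{equation}\label{e:ris}
\sum_{r\in A}\la z,|w_r|\ra\leq2C+C|A|/m_l.
\end{equation}
Indeed, each $r$ with $q_r>l$ contributes at most $C/m_l$. The last $r$ with $q_r\leq l$ contributes at most $C$. The earlier ones contribute at most $1$ in total, since $\|z\|_\infty\leq1/m_l$.

Given a tree $x$, follow each branch from the root and stop at the first node which is a leaf, has type at least $j$, or has depth $m_j$. There are at most $n_{j-1}^{m_j}=n_j/m_j^2$ stopping nodes $z$. They have successive supports, and $x=\sum_zc_zz$ with $0<c_z\leq1$. Let $c$ be the largest $c_z$ over the stopping nodes of type $j$, or $0$ if there are none. Note that such nodes are visible.

At most $n_j/m_j^2$ of the vectors $w_r$ meet the supports of two or more stopping nodes, and each contributes at most $C$ to $\la x,\sum|w_r|\ra$. Let $A_z$ be the set of $r$ such that $w_r$ meets only $z$. Then
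\[
c_z\sum_{r\in A_z}\la z,|w_r|\ra\leq2C+C|A_z|\Bigl(\frac1{m_j^2}+\frac c{m_j}\Bigr).
\]
For a leaf this holds because $|A_z|\leq1$. At depth $m_j$ it holds because $c_z\leq64^{-m_j}\leq m_j^{-2}$. In the remaining case it follows from \eqref{e:ris}. Adding up, we get $\la x,|u|\ra\leq C(4/m_j+c)$. It remains to observe that $c\leq1$, and that $c\leq1/m_l$ when $x$ has type $l<j$.
\end{proof}

\begin{theorem}[{Real SPR-free subspaces of $C[0,1]$}]\label{t:real}
Real $C[0,1]$ has a $3$-dispersed SPR-free subspace with a $1$-unconditional basis.
\end{theorem}

\begin{proof}
In view of Lemma \ref{l:three}, Theorem \ref{t:char} and the usual perturbation argument, it suffices to show that every block subspace $Y$ of $E\subseteq C(K)$ contains $\eps$-almost disjoint pairs for all $\eps>0$.

\medskip\noindent\emph{Step 1: for every $q$, $Y$ contains a $(4,q)$-flat unit vector.} Let $N=n_q$ and take a free $j>q$. Apply Lemma \ref{l:lower} to a normalized block sequence in $Y$ supported beyond $j$, selecting $N^{m_j}\leq n_j$ terms. The resulting trees are the children of a tree of type $j$. So the sum of the selected terms has norm at least $N^{m_j}/(8m_j)>(N/2)^{m_j}$.

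Group the terms $N$ at a time, and repeat this $m_j$ times. Some group $z=z_1+\dots+z_N$ must satisfy $\|z\|\geq\frac N2\max_a\|z_a\|$. Let $x=m_l^{-1}\sum_{b\leq d}x_b$ be a tree of type $l<q$. At most $N+d\leq2N$ pairs $(z_a,x_b)$ have intersecting supports, so $\la x,|z|\ra\leq4\|z\|/m_l$. Thus $z/\|z\|$ is $(4,q)$-flat.

\medskip\noindent\emph{Step 2: for every free $q$, there are a $(20,q)$-flat vector $w\in Y$ and a tree $x$ of type $q$ with $\supp x\subseteq\supp w$ and $\la x,|w|\ra\geq\frac18$.} By Step 1, applied to tails of $Y$, there is an infinite normalized $4$-rapidly increasing sequence $(y_r)$ in $Y$ supported beyond $q$. Select $n_q$ terms by Lemma \ref{l:lower}, put $w=\frac{m_q}{n_q}\sum_{r\in F}y_r$ and $x=\frac1{m_q}\sum_{r\in F}x_r$, and apply Lemma \ref{l:upper}.

\medskip\noindent\emph{Step 3: for every restricted $j$, there is $u_j\in Y$ with $\|u_j\|\geq\frac18$ and $\la x,|u_j|\ra\leq80/m_j$ whenever $j\notin V(x)$.} Use Step 2 repeatedly to get $w_1<\dots<w_{n_j}$ and trees $x_r$ of free types $j<q_1<q_2<\cdots$. Choose each $q_r$ so large that the sequence is $20$-rapidly increasing and the windows $I(x_r)$ are disjoint. These windows contain the sets $V(x_r)$, and they contain neither $j$ nor its opposite. So $\frac1{m_j}\sum_rx_r$ is a tree, and $u_j=\frac{m_j}{n_j}\sum_rw_r$ has norm at least $\frac18$. The upper estimate is Lemma \ref{l:upper}.

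\medskip
Now let $j$ and $j+1$ be opposite. A consistent set omits one of them. Hence
\[
\min\bigl\{|\la\vp,u_j\ra|,\ |\la\vp,u_{j+1}\ra|\bigr\}\leq80/m_j
\]
for all $\vp\in K_0$, and by continuity for all $\vp\in K$. After normalization, the infimum of the moduli of these two functions has norm at most $640/m_j$. Since $j$ can be arbitrarily large, the proof is complete.
\end{proof}

In the complex case no new space is needed. Recall that a \emph{complex structure} on a real Banach space is a bounded operator whose square is minus the identity.

\begin{theorem}[{Complex SPR-free subspaces of $C[0,1]$}]\label{t:complex}
Let $F$ be an infinite dimensional real Banach space, let $K$ be its dual ball with the weak$^*$ topology, and let $E=F+iF\subseteq C(K;\C)$. Then $E$ is $2$-dispersed. If no closed infinite dimensional subspace of $F$ has a complex structure, then $E$ is SPR-free. Consequently, complex $C[0,1]$ has a $2$-dispersed SPR-free subspace.
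\end{theorem}

\begin{proof}
Given unit vectors $f,g\in E$, choose $\vp,\psi\in K$ with $|f(\vp)|=|g(\psi)|=1$. At one of the points $\vp$, $\psi$, $\frac12(\vp+\psi)$, both $|f|$ and $|g|$ are at least $\frac13$. So $E$ is $2$-dispersed.

Assume the hypothesis on $F$, and let $G\subseteq E$ be closed and infinite dimensional. The real linear map $\im:G\to F$ is not bounded below, since otherwise multiplication by $i$ would induce a complex structure on its range. So there is a unit vector $u\in G$ with $\|\im u\|<\eps$. Choose $\vp\in K$ with $|u(\vp)|=1$. The same argument, applied to $\{g\in G:g(\vp)=0\}$, gives a unit vector $v\in G$ with $v(\vp)=0$ and $\|\im v\|<\eps$. The pair $u,iv$ is separated, and $|\re(u\overline{iv})|=|\im(u\overline v)|<2\eps$. By Theorem \ref{t:char}, $G$ fails SPR. As SPR passes to closures, $E$ is SPR-free.

Finally, let $F$ be the real Gowers--Maurey space. Every operator from a closed subspace of $F$ into $F$ is a multiple of the inclusion plus a strictly singular operator (\cite{GM}; see also the introduction of \cite{Fer}). A complex structure $\lambda\,\mathrm{Id}+S$ on an infinite dimensional subspace would make $(1+\lambda^2)\mathrm{Id}$ strictly singular, which is absurd. Since $F$ is separable, $K$ is metrizable, and by convexity it is connected and locally connected.
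\end{proof}

\section{Existence of subspaces doing stable phase retrieval}\label{s:pos}

We now show that in Theorem \ref{t:main} the lattice cannot be replaced by a $C(K)$-space, and $\ell_p$ cannot be replaced by $c_0$. Both proofs rest on Theorem \ref{t:char} and on the following observation. If $u,v$ is a separated pair, $0\leq r\leq1$ and $\lambda\in\T$, then $\|u-r\lambda v\|\geq\max\{1-r,\frac15-(1-r)\}\geq\frac1{10}$. Thus
\begin{equation}\label{e:sep}
\|\alpha u+\beta v\|\geq\tfrac1{10}\max\{|\alpha|,|\beta|\}
\end{equation}
for all scalars $\alpha,\beta$. In particular, some functional $\psi$ of norm at most one satisfies $\psi(u)=\psi(v)=\frac1{20}$.

\begin{theorem}[Copies of $\ell_p$ in $C(K)$]\label{t:lp}
Let $1\leq p<\infty$. Every subspace of a real or complex $C(K)$-space which is isomorphic to $\ell_p$ has an infinite dimensional subspace doing SPR.
\end{theorem}

\begin{proof}
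Suppose first that $p>1$. Identify the subspace with $\ell_p$ so that $a\|h\|_p\leq\|h\|\leq\|h\|_p$ for some $a>0$. For a block subspace $Y$, let
\[
M(Y)=\sup\{\|h\|:h\in Y,\ \|h\|_p=1\}\in[a,1].
\]
Let $q$ be the conjugate exponent. The quotients of $\ell_q$ have a common modulus of convexity. So there is $\vartheta<1$ with the following property: if $F$ is a subspace of $\ell_p$, and $h\in F$ and $\vp,\psi\in F^*$ have norm one and satisfy $\psi(h)=1$ and $|\vp(h)|>\vartheta$, then $\|\lambda\vp-\psi\|\leq a^2/1600$ for some $\lambda\in\T$.

Assume that no block subspace does SPR, and fix one, $Y$. Given positive numbers $\eps_n$, choose separated $\eps_n$-almost perpendicular pairs $u_n,v_n\in Y$ such that the spaces $F_n=\spn\{u_n,v_n\}$ have successive supports. Give $F_n$ the norm $\|\cdot\|_p$, and put
\[
Q_n(\vp)=\re\bigl(\vp(u_n)\overline{\vp(v_n)}\bigr)\qquad(\vp\in F_n^*).
\]
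This function is invariant under $\T$ and $2a^{-2}$-Lipschitz on the unit ball. By \eqref{e:sep}, there is a unit vector $\psi_n\in F_n^*$ with $Q_n(\psi_n)\geq1/400$. Choose $h_n\in F_n$ with $\|h_n\|_p=\psi_n(h_n)=1$. Then $Q_n(\vp)\geq\|\vp\|^2/800$ whenever $|\vp(h_n)|>\vartheta\|\vp\|$.

Fix $t\in K$ and let $\vp_n\in F_n^*$ be evaluation at $t$. Since $Q_n(\vp_n)\leq\eps_n^2$, we obtain
\[
|h_n(t)|\leq\vartheta\|\vp_n\|+30\eps_n.
\]
Moreover, $(\sum_n\|\vp_n\|^q)^{1/q}\leq M(Y)$. So the block subspace $Y'$ spanned by $(h_n)$ satisfies
\[
M(Y')\leq\vartheta M(Y)+30\sum_n\eps_n\leq\frac{1+\vartheta}2M(Y),
\]
if the $\eps_n$ are small enough. Iteration contradicts the bound $M\geq a$.

Now let $p=1$. Fix $0<\delta<\frac12$ and $N\in\N$. By James's theorem \cite{James}, the subspace contains unit vectors $e_s$ with $\|\sum a_se_s\|\geq(1-\delta)\sum|a_s|$ for all scalars $a_s$. Let $y_n$ be the average of the $n$-th group of $N$ consecutive vectors $e_s$. Consider a separated pair $u=\sum\alpha_se_s$, $v=\sum\beta_se_s$ in $\spn\{y_n\}$, and a functional $\psi$ of norm at most one with $\psi(u)=\psi(v)=\frac1{20}$. Each $\psi(y_n)$ is within $2/N$ of an average of $N$ unimodular scalars. Hence there are $\zeta_s\in\T$ such that $\sum\alpha_s\zeta_s$ and $\sum\beta_s\zeta_s$ are within $4/N$ of $\frac1{20}$.

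Put $w_s=|\alpha_s|+|\beta_s|$, so that $\sum w_s\leq4$. There are $t\in K$ and $\lambda\in\T$ with
\[
\sum_sw_s\re\bigl(\overline{\zeta_s}\lambda e_s(t)\bigr)\geq(1-\delta)\sum_sw_s.
\]
Since $|\lambda e_s(t)-\zeta_s|^2\leq2-2\re(\overline{\zeta_s}\lambda e_s(t))$, Cauchy--Schwarz gives $\sum w_s|\lambda e_s(t)-\zeta_s|\leq4\sqrt{2\delta}$. So $\lambda u(t)$ and $\lambda v(t)$ are within $4/N+4\sqrt{2\delta}$ of $\frac1{20}$. For $N$ large and $\delta$ small, every separated pair in $\spn\{y_n\}$ therefore satisfies $\|\re(u\overline v)\|\geq1/800$, and Theorem \ref{t:char} applies.
\end{proof}

The next proof recovers a vector from information on its coordinates taken two at a time. This idea underlies the SPR embeddings of $c_0$ in \cite[Section 6]{FOPT} and \cite[Lemma 2.6]{GHT}. Here the information has to be extracted from a given embedding.

\begin{theorem}[Copies of $c_0$ in Banach lattices]\label{t:c0}
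Every $k$-dispersed subspace of a real or complex Banach lattice which is isomorphic to $c_0$ has an infinite dimensional subspace doing SPR.
\end{theorem}

\begin{proof}
Let $(e_n)$ be a normalized sequence in the subspace with $C^{-1}\max|a_n|\leq\|\sum a_ne_n\|\leq C\max|a_n|$. By Ramsey's theorem we may assume that $\||e_a|\wedge|e_b|\|\geq\delta>0$ for all $a,b$. For $a\leq b$, let $\vp_{ab}$ be a positive functional of norm one which norms $|e_a|\wedge|e_b|$. Below, implied constants depend only on $C$ and $\delta$. Fix a small $\eta>0$.

We first pass to a subsequence for which
\begin{equation}\label{e:two}
\sum_{n\neq a,b}\vp_{ab}(|e_n|)\leq3\eta\qquad(a\leq b).
\end{equation}
By Khintchine's inequality, $(\sum_{n\leq N}|e_n|^2)^{1/2}$ is dominated by a constant multiple of the average of the vectors $|\sum_{n\leq N}\pm e_n|$. So the numbers $c(a,b,n)=\vp_{ab}(|e_n|)$ satisfy $\sum_nc(a,b,n)^2=O(1)$. After a diagonalization, the limits
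\[
c(a,n)=\lim_bc(a,b,n),\qquad c(n)=\lim_ac(a,n),\qquad c'(n)=\lim_ac(a,a,n)
\]
exist, and each is square summable in $n$. Choose $n_1<n_2<\cdots$ so that, for all $a\leq b$ and $n$ in $\{n_1,\dots,n_{r-1}\}$, the numbers
\begin{gather*}
c(n_r),\quad c'(n_r),\quad c(a,n_r),\quad c(a,b,n_r),\\
|c(a,n_r,n)-c(a,n)|,\quad|c(n_r,n)-c(n)|,\quad|c(n_r,n_r,n)-c'(n)|
\end{gather*}
are less than $\eta2^{-r}$. Then $c(a,b,n_r)\leq3\eta2^{-r}$ for all selected $a\leq b$ different from $n_r$. This gives \eqref{e:two}.

For $a<b$, use functional calculus to define a real seminorm on the scalar field by
\[
p_{ab}(d)=\vp_{ab}\left(\frac{|\re(d\,e_a\overline{e_b})|}{|e_a|+|e_b|}\right)\leq|d|.
\]
In the real case $p_{ab}(d)\geq\delta|d|/2$, and in the complex case $p_{ab}(d)+p_{ab}(id)\geq\delta|d|/2$. By compactness and Ramsey's theorem, we may assume that any two of these seminorms differ by at most $\delta|d|/4$ at every $d$. Put $y_n=e_n$ in the real case and $y_n=e_{2n-1}+ie_{2n}$ in the complex case.

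Suppose that $\spn\{y_n\}$ fails SPR. Take a separated $\eta$-almost perpendicular pair $u,v$ in it, and let $f=u+v=\sum f_ae_a$ and $g=u-v=\sum g_ae_a$. We have $||f|-|g||\leq2|\re(u\overline v)|^{1/2}$, so $\||f|-|g|\|\leq2\eta$. On the other hand, $\min_\lambda\|f-\lambda g\|\geq\frac1{10}$ by \eqref{e:sep}.

Applying $\vp_{aa}$ and \eqref{e:two} gives $|f_a|-|g_a|=O(\eta)$. For $a<b$, let $F=f_ae_a+f_be_b$ and $G=g_ae_a+g_be_b$. In the same way, $\vp_{ab}(||F|-|G||)=O(\eta)$. Put $d_{ab}=f_a\overline{f_b}-g_a\overline{g_b}$. Dividing the identity
\[
2\re(d_{ab}\,e_a\overline{e_b})=|F|^2-|G|^2-(|f_a|^2-|g_a|^2)|e_a|^2-(|f_b|^2-|g_b|^2)|e_b|^2
\]
by $|e_a|+|e_b|$ and applying $\vp_{ab}$, we obtain $p_{ab}(d_{ab})=O(\eta)$.

Write $f=\sum\alpha_ny_n$ and $g=\sum\beta_ny_n$. We claim that $d=\alpha_n\overline{\alpha_m}-\beta_n\overline{\beta_m}$ is $O(\eta)$ for all $n\leq m$. This is now clear if $n=m$ or if the scalars are real. Otherwise $d_{2n-1,2m-1}=d$ and $d_{2n,2m-1}=id$, so
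\[
\delta|d|/2\leq p_{2n-1,2m-1}(d)+p_{2n,2m-1}(id)+\delta|d|/4=O(\eta)+\delta|d|/4,
\]
which proves the claim.

Let $\rho^2=O(\eta)$ bound all these numbers $|d|$, and let $A$ be the largest of the numbers $|\alpha_n|,|\beta_n|$. By symmetry, and after multiplying $f$ and $g$ by unimodular scalars, $A=\alpha_m\geq\beta_m\geq0$ for some $m$. Then $\alpha_m-\beta_m\leq\rho^2/A$, and hence $A|\alpha_n-\beta_n|\leq2\rho^2$ for every $n$. Also $|\alpha_n-\beta_n|\leq2A$, so $|\alpha_n-\beta_n|\leq2\rho$. Thus $\min_\lambda\|f-\lambda g\|=O(\sqrt\eta)$, a contradiction for small $\eta$.
\end{proof}

It follows that a $k$-dispersed SPR-free subspace of $C(K)$ contains neither $c_0$ nor any $\ell_p$. This explains the use of non-classical spaces in Section \ref{s:CK}. We can also determine where the subspace theorem holds within two large classes of lattices.

\begin{cor}
Let $k\geq3$. Say that a Banach lattice has property $(S_k)$ if each of its closed infinite dimensional $k$-dispersed subspaces has an infinite dimensional subspace doing SPR.
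\begin{enumerate}
\item A real or complex $C(K)$-space has $(S_k)$ if and only if $K$ is scattered. In the complex case the same is true for $k=2$.
\item A real $\sigma$-Dedekind complete Banach lattice has $(S_k)$ if and only if it is order continuous.
\end{enumerate}
\end{cor}

\begin{proof}
(1) If $K$ is scattered, every closed infinite dimensional subspace of $C(K)$ contains $c_0$ \cite{PS}, and Theorem \ref{t:c0} applies. Otherwise $K$ maps continuously onto $[0,1]$ \cite{PS}. Then $C[0,1]$ is a sublattice of $C(K)$, and we apply Theorem \ref{t:real} or \ref{t:complex}.

(2) Order continuity implies $(S_k)$ by \cite[Theorem 5.1]{FOPT}. A $\sigma$-Dedekind complete Banach lattice which is not order continuous has a sublattice isomorphic to $\ell_\infty$ \cite[Section 2.4]{MN}, and hence one isomorphic to $C[0,1]$. Lattice isomorphisms preserve both SPR and $k$-dispersedness, so Theorem \ref{t:real} applies.
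\end{proof}

We finish by showing why we have worked with tuples. Outside order continuous lattices, the absence of almost disjoint sequences is a much weaker requirement.

\begin{rem}
In Theorem \ref{t:c0}, ``$k$-dispersed'' cannot be replaced by ``dispersed''.
\end{rem}

\begin{proof}
Let $\Omega=\{(n,m)\in\N^2:n\leq m\}$. Define $J:c_0\to\ell_\infty(\Omega)$ by $Ja(n,n)=a_n$ and $Ja(n,m)=a_n+2^{-n}a_m$ for $n<m$. Then $\|a\|\leq\|Ja\|\leq2\|a\|$. If $a<b$ are unit vectors supported beyond $N$, then $\||Ja|\wedge|Jb|\|\leq2^{-N}$. Hence $J(c_0)$ is SPR-free.

Suppose that $\|Ja^r\|=1$ and $\|Ja^r-d_r\|\to0$ for a disjoint sequence $(d_r)$. Evaluating on the diagonal shows that $a^r\to0$ coordinatewise. Fix $r_0$ with $\|Ja^{r_0}-d_{r_0}\|<\frac14$, and $n$ with $|a_n^{r_0}|\geq\frac12$. There is $m_0>n$ such that $d_{r_0}(n,m)\neq0$ for all $m\geq m_0$, and the other $d_r$ vanish at these points. So $\sup_{m\geq m_0}|a_n^r+2^{-n}a_m^r|\to0$. It follows that $\|a^r\|\to0$, a contradiction. Thus $J(c_0)$ is dispersed.
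\end{proof}

\end{document}
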